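# Sharp limits for shadow tomography on general measurement frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innocenti *et al.* expressed the errors of shadow tomography through the frame superoperator of the measurement. We determine how far three of the resulting guarantees can be improved in dimension $d$. First, the extreme eigenvalues of the traceless canonical frame superoperator always obey $\lambda_++d\lambda_-\le d$. This yields the exact optimum of their two-moment bound on the hardest observable, and shows that for $d\ge3$ no rank-1 frame attains their bound unless it is tight. Second, for traceless observables with $\|\mathcal O\|_{\rm op}\le1$ and $\operatorname{tr}\mathcal O^2\le B$, where $2\le B\le d$, the best worst-case variance guarantee valid for all tight rank-1 frames is $\Theta(d\sqrt B)$, against $O(B)$ on average over states. On some tight frames a Pauli observable needs of order $d^{3/2}$ samples, whatever the estimator. Third, for every full-rank prior state, we find the smallest factor by which one measurement with unbiased estimators can match the quantum variance of all observables. It is one plus the largest eigenvalue of an explicit $d\times d$ matrix.

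## I. Introduction

Shadow tomography estimates many expectation values of a quantum state from the outcomes of one measurement, chosen before the observables are known [1]. Its cost is set by the variance of the estimators. Since the same data must serve every observable, it matters which combinations of variances a physical measurement can produce.

Innocenti *et al.* [2] approached this question through measurement frames [3,4]. They lower-bounded the state-averaged variance of the hardest observable in terms of two moments of the frame superoperator. They showed that all tight rank-1 frames have averaged variance of order $\operatorname{tr}\mathcal O^2$, and left open what survives in the worst case for frames that are not 3-designs. They also described the optimal estimator for a given measurement when a prior guess of the state is available.

Here we find the limit of each of these results. The two-moment bound treats the eigenvalues of the frame superoperator as free parameters. We show that quantum measurements impose a further constraint on them, and solve the constrained problem for all dimensions and all values of the moments. For tight frames, we determine the worst-case cost up to constants, and for Pauli observables we find the leading constant of the variance. With a prior, we optimize the measurement as well as the estimator, and obtain the exact optimum for every full-rank state.

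Two tools give most of these results. One is a sum rule linking the information that a measurement carries about populations and about coherences. The other builds a measurement from a nonnegative factorization of a $d\times d$ matrix.

*Outline* — Section II introduces both tools. Section III treats the averaged variance, Sec. IV the worst case for tight frames, and Sec. V measurements adapted to a prior. Section VI compares the results with earlier work, and Sec. VII concludes. Proofs are in the appendices.

## II. Measurement frames and nonnegative factorizations

*Notation* — We work on $\mathbb C^d$ with $d\ge2$, and set
$$m=d^2-1,\qquad \bar\lambda=\frac d{d+1}.$$
For Hermitian operators, $\langle X,Y\rangle=\operatorname{tr}(XY)$, $\|X\|_2^2=\operatorname{tr}X^2$, and $X_0$ is the traceless part of $X$. In $\mathbb R^d$, the standard basis is $e_1,\dots,e_d$ and the all-ones vector is $\mathbf 1$.

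A POVM $\boldsymbol\mu=(\mu_z)$ has finitely many nonzero elements. Its frame superoperator at a full-rank state $\rho$ is
$$\mathcal F_\rho(X)=\sum_z\frac{\langle\mu_z,X\rangle}{\langle\mu_z,\rho\rangle}\,\mu_z .$$
A *mixture* of POVMs picks one of them at random and records the choice. Its frame superoperator is the corresponding convex combination.

*Variance of the estimators* — For an informationally complete POVM, the least variance at $\rho$ of an unbiased single-outcome estimator of $\mathcal O$ is [2,4]
$$v(\mathcal O|\rho)=\langle\mathcal O,\mathcal F_\rho^{-1}\mathcal O\rangle-\langle\mathcal O,\rho\rangle^2=\sup_{\operatorname{tr}X=0}\big[2\langle\mathcal O,X\rangle-\langle X,\mathcal F_\rho X\rangle\big].\tag{1}$$
The second form follows from $\mathcal F_\rho(\rho)=I$. For other POVMs we take it as the definition, allowing the value $+\infty$.

*A sum rule* — Fix a basis in which $\rho=\operatorname{diag}(p)$, and define
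$$K_{ij}=\sum_z\frac{(\mu_z)_{ii}(\mu_z)_{jj}}{\langle\mu_z,\rho\rangle},\qquad G_{ij}=\sum_z\frac{|(\mu_z)_{ij}|^2}{\langle\mu_z,\rho\rangle}.$$
The matrix $K$ is the compression of $\mathcal F_\rho$ to diagonal operators. For $i\ne j$, the number $G_{ij}$ is the mean of $\langle X,\mathcal F_\rho X\rangle$ over the two unit-norm coherences
$$X_{ij}=\frac{|i\rangle\langle j|+|j\rangle\langle i|}{\sqrt2},\qquad Y_{ij}=\frac{\mathrm i|i\rangle\langle j|-\mathrm i|j\rangle\langle i|}{\sqrt2}.$$

**Lemma 1.** Every POVM satisfies $Kp=\mathbf 1$ and $G_{ij}\le K_{ij}$. For every real diagonal $H=\operatorname{diag}(h)$,
$$\langle\rho H,\mathcal F_\rho(\rho H)\rangle+\sum_{i<j}p_ip_j(h_i-h_j)^2\,G_{ij}\le\operatorname{tr}(\rho H^2).\tag{2}$$
For rank-1 POVMs both inequalities are equalities.

*Frames from nonnegative vectors* — Choose integers $0\le n_1<\dots<n_d$ whose sums $n_i+n_j$, $i\le j$, are distinct. One may take $n_i=2^i$, or a set with $n_d=O(d^2)$ [5]. Put $q=2n_d+1$. To a nonzero vector $u$ with nonnegative entries we associate the $q$ operators
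$$\mu_{u,s}=\frac{u\cdot p}{q}\,|u,s\rangle\langle u,s|,\qquad|u,s\rangle=\sum_i\sqrt{u_i}\,e^{2\pi\mathrm i\,sn_i/q}|i\rangle,\qquad s=1,\dots,q.\tag{3}$$

**Lemma 2.** Suppose that finitely many such vectors give a matrix $K=\sum_uuu^T$ with $Kp=\mathbf 1$. Then the operators (3) form a rank-1 POVM, and
$$\langle X,\mathcal F_\rho X\rangle=\sum_{i,j}K_{ij}X_{ii}X_{jj}+\sum_{i\ne j}K_{ij}|X_{ij}|^2.\tag{4}$$

A rank-1 POVM is *tight* when $\mathcal F_{I/d}$ equals $\bar\lambda$ times the identity on traceless operators, that is, when its vectors form a weighted 2-design [3]. By Eq. (4) with $p=\mathbf 1/d$, every nonnegative factorization of $\bar\lambda(I+\mathbf 1\mathbf 1^T)$ gives a tight frame.

## III. Sharp bounds on averaged variance

Let $\tilde{\mathcal F}$ be the restriction of $\mathcal F_{I/d}$ to traceless operators, with largest and smallest eigenvalues $\lambda_+$ and $\lambda_-$. The canonical estimator is the one that is optimal at $I/d$. Its variance, averaged over unitarily equivalent states of purity $P$, satisfies [2]
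$$\max_{\mathcal O}\frac{\overline{\operatorname{Var}[\hat o|P]}}{\|\mathcal O_0\|_2^2}=\frac1{\lambda_-}-\frac{P-1/d}{m}.\tag{5}$$
The minimum over $\mathcal O$ is the same expression with $\lambda_+$.

*Easiest versus hardest observable* — It is known that $\operatorname{tr}\tilde{\mathcal F}\le d(d-1)$, with equality exactly for rank-1 POVMs [2,3]. This constraint would let the cost of raising one eigenvalue be spread over all the other $d^2-2$. The actual cost to the smallest eigenvalue is larger.

**Theorem 1.** Every POVM satisfies
$$\lambda_++d\,\lambda_-\le d.\tag{6}$$
Conversely, let $0\le\lambda\le\bar\lambda$ and $x_1,\dots,x_{d-1}\in[\lambda,\,d(1-\lambda)]$. Then some POVM has a $\tilde{\mathcal F}$ whose spectrum consists of $x_1,\dots,x_{d-1}$ and $d(d-1)$ copies of $\lambda$.

*The two-moment problem* — Write
$$a=\operatorname{tr}\tilde{\mathcal F},\qquad b=\operatorname{tr}\tilde{\mathcal F}^2,\qquad\delta=b-a^2/m.$$
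Section IV of Ref. [2] bounds Eq. (5) from below by means of
$$\lambda_-\le\lambda_1^*=\frac am-\eta,\qquad\eta=\sqrt{\frac{\delta}{m(m-1)}}.\tag{7}$$
Appendix E of that work asserts that some POVM saturates the bound. The inequality is correct, but saturation requires an extra condition.

For $0\le a\le d(d-1)$ and $0\le\lambda\le a/m$, put $\Gamma=d-(d+1)\lambda$ and
$$Q(a,\lambda)=2a\lambda-m\lambda^2+\Gamma^2\,\varphi\!\left(\frac{a-m\lambda}{\Gamma}\right),\qquad\varphi(x)=\lfloor x\rfloor+(x-\lfloor x\rfloor)^2 .$$
The last term of $Q$ is read as zero when $\Gamma=0$.

**Theorem 2.** A POVM with moments $(a,b)$ exists if and only if $0\le a\le d(d-1)$ and $a^2/m\le b\le Q(a,0)$. Among such POVMs, the largest value of $\lambda_-$ is
$$\Lambda(a,b)=\max\{\lambda\in[0,a/m]:\ Q(a,\lambda)\ge b\}.\tag{8}$$
It equals $\lambda_1^*$ if and only if $\lambda_1^*\ge0$ and
$$(d-2)(d+1)\,\eta\le d-\frac a{d-1}.\tag{9}$$

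Substituting $\Lambda$ in Eq. (5) gives the best possible lower bound in terms of $a$ and $b$. For rank-1 POVMs the right side of Eq. (9) vanishes, so Eq. (7) can be saturated only by qubit measurements and by tight frames.

*The full region for rank-1 frames* — For rank-1 POVMs, $\delta$ measures the departure from tightness. We can determine all the values of $\lambda_-$ compatible with it.

**Theorem 3.** A rank-1 POVM with given $(\delta,\lambda_-)$ exists if and only if $0\le\lambda_-\le\bar\lambda$ and
$$\delta_0\Big(1-\frac{\lambda_-}{\bar\lambda}\Big)^2\le\delta\le\delta_1\Big(1-\frac{\lambda_-}{\bar\lambda}\Big)^2,\qquad\delta_0=\frac{(d-1)(d+2)}{d(d+1)},\quad\delta_1=\frac{d^3(d-1)}{d+1}.\tag{10}$$

The first inequality is a sharp performance guarantee. In particular, $\delta<\delta_0$ forces informational completeness, while $\delta=\delta_0$ does not. The second inequality gives
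$$\Lambda=\bar\lambda\Big(1-\sqrt{\delta/\delta_1}\Big),\qquad\text{whereas}\qquad\lambda_1^*=\bar\lambda\Big(1-\sqrt{\tfrac d{d^2-2}}\,\sqrt{\delta/\delta_1}\Big).$$
As $d$ grows, $\lambda_1^*$ tends to 1 for every rank-1 POVM, even for a single basis. The exact optimum instead falls to zero as $\delta$ approaches $\delta_1$. The difference is visible already for a qutrit: $a=6$ and $b=63/8$ give $\Lambda=3/8$ and $\lambda_1^*\approx0.505$.

## IV. Worst-case variance of tight frames

Let $\mathrm{Obs}(B)$ be the set of traceless observables with $\|\mathcal O\|_{\rm op}\le1$ and $\operatorname{tr}\mathcal O^2\le B$. Nonidentity Pauli strings belong to $\mathrm{Obs}(d)$. On $\mathrm{Obs}(B)$, every tight rank-1 frame has averaged variance at most $(1+1/d)B$, and every 3-design has worst-case variance at most $3B$ [1,2].

*The sharp guarantee for the whole class* — All tight rank-1 frames have the same $\mathcal F_{I/d}$, but they can behave very differently at other states.

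**Theorem 4.** Let $d\ge4$ and $2\le B\le d$.

1. For every tight rank-1 frame, every state and every $\mathcal O\in\mathrm{Obs}(B)$, the canonical estimator has variance at most $(d+1)(\sqrt B+B/d)$.
2. There are a tight rank-1 frame and an $\mathcal O\in\mathrm{Obs}(B)$ with the following property. Suppose that any procedure uses $N$ independent outcomes to estimate $\langle\mathcal O,\rho\rangle$ within $\epsilon\le1/8$, with probability at least $2/3$ for every $\rho$. Then
$$N\ge\frac{(d+1)\sqrt B}{4608\,\epsilon^2}.$$
3. For even $d$, there is one tight rank-1 frame such that
$$v(\mathcal O|\sigma)\ge\sigma_{11}\,(d-2)\sqrt{d+1}$$
for every full-rank diagonal state $\sigma$ and every traceless diagonal $\mathcal O$ with entries $\pm1$.

By Chebyshev's inequality, parts 1 and 2 give the worst-case sample complexity $\Theta(d\sqrt B/\epsilon^2)$ for this class of frames. Part 2 covers biased and nonlinear estimators, so no change of dual frame or of post-processing improves the order.

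*Pauli observables* — Taking $\sigma_{11}\to1$ in part 3 and $B=d$ in part 1 gives, for a nonidentity Pauli string,
$$\sup_{\text{tight frames}}\ \sup_\rho\ v(\mathcal O|\rho)=(1+o(1))\,d^{3/2}.$$
One frame and one state exhibit this behavior for all $d-1$ nonidentity diagonal Pauli strings at once.

## V. Optimal frames for a given prior

We now let both the measurement and the estimator depend on a full-rank prior $\rho=\operatorname{diag}(p)$, and evaluate the variance at $\rho$. Measuring $\mathcal O$ in its own eigenbasis gives the quantum variance
$$V_\rho(\mathcal O)=\operatorname{tr}(\rho\,\mathcal O^2)-\langle\mathcal O,\rho\rangle^2.$$
We say that a POVM has *overhead at most $t$* if $v(\mathcal O|\rho)\le t\,V_\rho(\mathcal O)$ for all $\mathcal O$.

*The exact overhead* — Give $\mathbb R^d$ the inner product $(g,h)_p=\sum_ip_ig_ih_i$, and define
$$(Lh)_i=\sum_j\frac{2p_j}{p_i+p_j}\,(h_i-h_j),\qquad\kappa(\rho)=1+\lambda_{\max}(L).\tag{11}$$
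The matrix $L$ is self-adjoint and positive semidefinite for this inner product, and $L\mathbf 1=0$.

**Theorem 5.** Let $\rho$ have full rank.

1. A POVM with overhead at most $t$ exists if and only if $t\ge\kappa(\rho)$.
2. For every such POVM and every $H=\operatorname{diag}(h)$ with $\langle H,\rho\rangle=0$,
$$v(H|\rho)\ge\big(h,(1-L/t)^{-1}h\big)_p.\tag{12}$$
3. For each $t\ge\kappa(\rho)$, an explicit rank-1 POVM with $O(d^3)$ outcomes has overhead at most $t$ and attains Eq. (12) for all these $H$ simultaneously.

Thus, once a uniform guarantee $t$ has been fixed, a single frame is optimal for all observables that are diagonal in the chosen eigenbasis of the prior.

*Evaluating the overhead* — One has $\kappa(\rho)\ge d+1$, with equality exactly when $d=2$ or $\rho=I/d$. Moreover,
$$\ell\le\kappa(\rho)\le\ell+1,\qquad\ell=\sum_j\frac{2p_j}{p_j+p_{\min}},\tag{13}$$
and $\kappa(\rho)=\ell+1$ whenever the smallest eigenvalue is degenerate. For example, suppose that $\rho$ has $r\le d-2$ eigenvalues equal to $x$ and the others equal to $y<x$. Then
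$$\kappa(\rho)=d+1+r\,\frac{x-y}{x+y}.$$

*Hilbert–Schmidt normalization* — The same method solves the problem in the normalization of Eq. (5).

**Theorem 6.** For every full-rank $\rho=\operatorname{diag}(p)$,
$$\min_{\boldsymbol\mu}\ \max_{\|\mathcal O_0\|_2=1}v(\mathcal O|\rho)=1+\lambda_{\max}\big(\operatorname{diag}(p)-pp^T\big).\tag{14}$$

The right side always exceeds 1. Tight frames already give every such observable an averaged variance of at most $1+1/d$. Even a perfect full-rank prior and a redesigned measurement cannot bring the hardest one below 1.

*Adaptive measurements* — The lower bounds in Theorems 5 and 6 extend to any finite separable measurement on $N$ copies, with $v$ replaced by $N$ times the variance. The estimators may be nonlinear, provided they are unbiased near $\rho$. This includes adaptive single-copy protocols.

## VI. Relation with earlier work

*Spectra of frame superoperators* — The trace bound and the optimality of 2-designs go back to Scott [3]. Saini *et al.* [6] use $\lambda_-$ to quantify the stability of informational completeness, and identify tight rank-1 frames as its maximizers. To our knowledge, Eq. (6) and the regions in Theorems 2 and 3 are new.

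*Worst cases of 2-designs* — Yang, Chen and Zhu [7] prove average-case optimality for every 2-design and determine how many bases worst-case optimality needs. For 2-designs, the general worst-case bound is $(d+1)\operatorname{tr}\mathcal O^2$, and the factor of order $d$ occurs for mutually unbiased bases and symmetric measurements [7,8]. On $\mathrm{Obs}(B)$ that bound is of order $dB$. Theorem 4 shows that the true order is $d\sqrt B$. Its upper bound is elementary, and the main point is the matching construction for growing $B$.

*Measurements adapted to a state* — The Gill–Massar inequality [9] implies that the overhead is at least $d+1$. Li *et al.* [10] showed that this value is attainable only for qubits and for the maximally mixed state; see also Ref. [11]. Theorem 5 supplies the optimum for all the remaining full-rank states. For a given POVM, Ref. [12] expresses the extreme ratios of classical to quantum Fisher information as eigenvalues. General optimizations over measurements have been characterized by conic programs [13] and variational formulas [14], whereas Eqs. (11) and (14) are explicit solutions.

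*Origin of the construction* — Combining a distribution of populations with a design of phases is an established way to build projective designs [15–17]. The link between phase-invariant symmetric separable states and matrices with nonnegative factorizations, called completely positive matrices, is also known [18,19]. Lemma 2 adapts these ideas to a prior.

## VII. Conclusions and forward look

The table compares the limits found here with the earlier bounds.

| Quantity | Earlier bound | Sharp value |
|---|---|---|
| Largest $\lambda_-$ given $(a,b)$ | at most $\lambda_1^*$ [2] | $\Lambda(a,b)$ |
| Worst-case variance over tight rank-1 frames on $\mathrm{Obs}(B)$ | $O(dB)$ [7,8] | $\Theta(d\sqrt B)$ |
| Least overhead at a full-rank prior | at least $d+1$ [9] | $1+\lambda_{\max}(L)$ |

Three questions remain open. Theorem 1 does not list every attainable spectrum of $\tilde{\mathcal F}$. Theorem 4 is sharp for the classes $\mathrm{Obs}(B)$ and for Pauli strings, but does not give the worst case for every individual observable. Finally, the trade-off (12) is restricted to targets that commute with the prior.

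## Appendix A: The sum rule and the construction

*Proof of Lemma 1* — Since $\sum_jp_j(\mu_z)_{jj}=\langle\mu_z,\rho\rangle$, we have $(Kp)_i=\sum_z(\mu_z)_{ii}=1$. Positivity gives $|(\mu_z)_{ij}|^2\le(\mu_z)_{ii}(\mu_z)_{jj}$, with equality in rank one. Finally,
$$\sum_{i<j}p_ip_jK_{ij}(h_i-h_j)^2=\sum_ip_ih_i^2(Kp)_i-\sum_{i,j}K_{ij}\,p_ih_i\,p_jh_j=\operatorname{tr}(\rho H^2)-\langle\rho H,\mathcal F_\rho(\rho H)\rangle .$$
Replacing $K_{ij}$ by $G_{ij}$ on the left proves Eq. (2). ∎

*Proof of Lemma 2* — Summing over $s$ removes the off-diagonal entries, so $\sum_s\mu_{u,s}=(u\cdot p)\operatorname{diag}(u)$. Summing over $u$ gives $\operatorname{diag}(Kp)=I$. Since $\langle\mu_{u,s},\rho\rangle=(u\cdot p)^2/q$,
$$\langle X,\mathcal F_\rho X\rangle=\sum_u\frac1q\sum_s\langle u,s|X|u,s\rangle^2 .$$
A term $X_{ij}X_{kl}$ survives the sum over $s$ exactly when $n_j+n_l=n_i+n_k$, that is, when $\{j,l\}=\{i,k\}$. The contribution of $u$ is therefore $(\sum_iu_iX_{ii})^2+\sum_{i\ne j}u_iu_j|X_{ij}|^2$, which sums to Eq. (4). ∎

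For diagonal $X=\operatorname{diag}(x)$ and another diagonal state $\sigma=\operatorname{diag}(y)$, Eq. (3) also gives
$$\langle X,\mathcal F_\sigma X\rangle=\sum_u\frac{(u\cdot p)(u\cdot x)^2}{u\cdot y}.\tag{A1}$$

## Appendix B: The two-moment problem

*Proof of Theorem 1* — Let $H$ be a unit-norm eigenvector of $\tilde{\mathcal F}$ for $\lambda_+$. Apply Lemma 1 at $\rho=I/d$, in an eigenbasis of $H$. We have $G_{ij}\ge\lambda_-$, and $\sum_{i<j}(h_i-h_j)^2=d$ because $H$ is traceless. Multiplying Eq. (2) by $d^2$ gives Eq. (6).

For the converse, consider for $j=0,\dots,d-1$ the projective measurement with elements $|1\rangle\langle1|,\dots,|j\rangle\langle j|$ and their complement. Its $\tilde{\mathcal F}$ is $d$ times the orthogonal projector onto a $j$-dimensional subspace, and these subspaces are nested.

Order $x_1\ge\dots\ge x_{d-1}$, and put $x_0=d(1-\lambda)$ and $x_d=\lambda$. Mix the $j$th measurement with weight $(x_j-x_{j+1})/d$ and a tight rank-1 frame with weight $\lambda/\bar\lambda$. The weights are nonnegative and sum to $1-\lambda-\lambda/d+\lambda/\bar\lambda=1$. On the direction added at step $i$, the eigenvalue is $\lambda+\sum_{j\ge i}(x_j-x_{j+1})=x_i$. On all remaining directions it is $\lambda$. ∎

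*Proof of Theorem 2* — Take a POVM and any $\lambda\in[0,\lambda_-]$. Write the eigenvalues of $\tilde{\mathcal F}$ as $\lambda+y_i$. By Eq. (6), $0\le y_i\le\Gamma$, and the $y_i$ sum to $S=a-m\lambda$.

The convex function $\sum_iy_i^2$ is maximized over this polytope at a vertex. At a vertex, at most one coordinate lies strictly between $0$ and $\Gamma$. Hence
$$\sum_iy_i^2\le\Gamma^2\varphi(S/\Gamma),\qquad\text{that is,}\qquad b\le Q(a,\lambda).\tag{B1}$$
The choices $\lambda=0$ and $\lambda=\lambda_-$ give $b\le Q(a,0)$ and $\lambda_-\le\Lambda(a,b)$. The other necessary conditions are the trace bound and the Cauchy–Schwarz inequality.

Conversely, $a\le d(d-1)$ is equivalent to $S\le(d-1)\Gamma$. The maximizing vertex thus has at most $d-1$ nonzero coordinates, and Theorem 1 realizes it. For every $\lambda\in[0,a/m]$ we obtain a POVM with moments $(a,Q(a,\lambda))$ and $\lambda_-=\lambda$.

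The function $Q(a,\cdot)$ is continuous, also at $\Gamma=0$ because its last term is at most $(d-1)\Gamma^2$. Since $Q(a,a/m)=a^2/m\le b\le Q(a,0)$, we have $Q(a,\Lambda)=b$. This proves existence and attainment.

Finally, suppose that $\lambda_-=\lambda_1^*$, and take $\lambda=\lambda_-$. Then $S=m\eta$ and $\sum_iy_i^2=\delta+S^2/m=S^2$, so at most one $y_i$ is nonzero. By Theorem 1, this spectrum occurs exactly when $\lambda_1^*\ge0$ and $m\eta\le d-(d+1)\lambda_1^*$. The last condition rearranges to Eq. (9). ∎

## Appendix C: The region for rank-1 frames

This appendix proves Theorem 3.

*Upper bound on $\delta$* — For rank-1 POVMs, $a/m=\bar\lambda$. With $\lambda=\lambda_-$ we have $S=(d-1)\Gamma$ and $\Gamma=d(1-\lambda_-/\bar\lambda)$. Equation (B1) gives
$$\delta=\sum_iy_i^2-\frac{S^2}m\le\frac{d(d-1)}{d+1}\,\Gamma^2=\delta_1\Big(1-\frac{\lambda_-}{\bar\lambda}\Big)^2 .$$

*Lower bound on $\delta$* — Let $\mathcal E$ be the difference between $\mathcal F_{I/d}$ and the superoperator of a tight rank-1 frame. Then $\mathcal E(I)=0$ and $\operatorname{tr}\mathcal E^2=\delta$. Choose the basis so that a unit-norm eigenvector for $\lambda_-$ is $H=\operatorname{diag}(h)$.

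Let $c$ be the vector with entries $c_{ij}=K_{ij}-\bar\lambda$, indexed by unordered pairs of distinct indices. Let $M$ be the incidence matrix defined by $(Mc)_i=\sum_{j\ne i}c_{ij}$.

The compression of $\mathcal E$ to diagonal operators has off-diagonal entries $c_{ij}$ and zero row sums, so its diagonal is $-Mc$. By Lemma 1, the two diagonal entries of $\mathcal E$ at $X_{ij}$ and $Y_{ij}$ have mean $c_{ij}$. Their squares thus sum to at least $2c_{ij}^2$. With $w_{ij}=(h_i-h_j)^2$, it follows that
$$\delta\ge4\|c\|^2+\|Mc\|^2,\qquad\bar\lambda-\lambda_-=c\cdot w .$$
By the Cauchy–Schwarz inequality, $(\bar\lambda-\lambda_-)^2\le\delta R$, where
$$R=w^T(4+M^TM)^{-1}w=\tfrac14\Big[\|w\|^2-(Mw)^T(4+MM^T)^{-1}Mw\Big].$$
Here $4+MM^T=(d+2)I+\mathbf 1\mathbf 1^T$, whose inverse is $\frac1{d+2}\big(I-\frac{\mathbf 1\mathbf 1^T}{2d+2}\big)$.

Put $\tau=\sum_ih_i^4$. From $\sum_ih_i=0$ and $\sum_ih_i^2=1$ we get $\|w\|^2=d\tau+3$ and $(Mw)_i=dh_i^2+1$. Substitution gives
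$$R=\frac1{2(d+2)}\Big[d\tau+3+\frac{d^2}{d+1}\Big].$$
The sharp bound on sample kurtosis [20] states that $d$ real numbers with these two normalizations satisfy $d\tau\le(d^2-3d+3)/(d-1)$. Thus $d\tau+3\le d^2/(d-1)$, and
$$R\le\frac{d^3}{(d^2-1)(d+2)}=\frac{\bar\lambda^2}{\delta_0}.$$
This is the first inequality in Eq. (10).

*Attainment* — Apply Lemma 2 with $p=\mathbf 1/d$ and
$$K=\frac{d-1}d\,\mathbf 1\mathbf 1^T+\frac1{d(d-1)}\sum_{j=2}^d\big(e_1+(d-1)e_j\big)\big(e_1+(d-1)e_j\big)^T .$$
The first row consists of ones. For $i,j\ge2$, the entry $K_{ij}$ is $(d-1)/d$ off the diagonal and twice that on it. All rows sum to $d$, as required.

By Eq. (4), $\tilde{\mathcal F}$ has eigenvalue $1$ with multiplicity $2(d-1)$, eigenvalue $(d-1)/d$ with multiplicity $d(d-2)$, and eigenvalue $0$ on $d|1\rangle\langle1|-I$. This spectrum gives $\delta=\delta_0$.

The Fourier basis has the same null vector and has $\delta=\delta_1$. Mixtures of the two POVMs therefore have $\lambda_-=0$ and, by continuity, realize every $\delta\in[\delta_0,\delta_1]$. Mixing in a tight rank-1 frame with weight $\theta$ gives $\lambda_-=\theta\bar\lambda$ and multiplies $\delta$ by $(1-\theta)^2$. This covers the region (10). ∎

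## Appendix D: Tight frames with large worst-case variance

This appendix proves Theorem 4. Lemma 2 is used with $p=\mathbf 1/d$ throughout.

*Part 1* — Write $\mu_z=d\,\nu_z|\psi_z\rangle\langle\psi_z|$ with unit vectors $\psi_z$, and let $\mathbb E$ denote the average over the probability distribution $\nu$. Tightness means that
$$\mathbb E\,\langle\psi|X|\psi\rangle^2=\frac{\operatorname{tr}X^2+(\operatorname{tr}X)^2}{d(d+1)}.$$
The canonical estimator is $\hat o=(d+1)\langle\psi|\mathcal O|\psi\rangle$. It satisfies $|\hat o|\le d+1$ and $\mathbb E\,\hat o^2\le(d+1)B/d$.

The outcome distribution has density $r=d\langle\psi|\rho|\psi\rangle$ with respect to $\nu$, and $\mathbb E(r-1)^2\le(d-1)/(d+1)$. Therefore
$$\operatorname{Var}[\hat o|\rho]\le\mathbb E\,r\hat o^2\le\mathbb E\,\hat o^2+\sqrt{\mathbb E(r-1)^2\;\mathbb E\,\hat o^4}\le(d+1)\Big(\frac Bd+\sqrt B\Big).$$

*Part 2: the frame* — Let $k$ be the largest perfect square not exceeding $\min(B/2,\,d/2-1)$. This minimum is at least $\max(1,B/4)$, so $k\ge B/16$. Put $\alpha=1/\sqrt k$.

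Choose two disjoint groups of indices, each consisting of one *hub* and $k$ *leaves*. For a leaf $i$, denote the hub of its group by $i^*$. Let $\zeta$ be uniformly distributed on the set $Z$ of sign vectors on the $2k$ leaves whose sum over each group is $\pm\sqrt k$. The set is nonempty because $k$ and $\sqrt k$ have the same parity.

The two groups are independent and have mean zero. Within a group the signs are exchangeable and their squared sum is $k$. Hence distinct signs are uncorrelated.

Consider the following vectors:

- $(e_i+\alpha e_{i^*})/\sqrt2$, for each leaf $i$;
- $e_j$, for each index $j$ outside both groups;
- $|Z|^{-1/2}\big[\mathbf 1+2^{-1/2}\sum_i\zeta_i(e_i-\alpha e_{i^*})\big]$, for each $\zeta\in Z$.

They are nonnegative, since in the last family every entry of the perturbation of $\mathbf 1$ has modulus at most $1/\sqrt2$. Their outer products sum to
$$\mathbf 1\mathbf 1^T+\sum_je_je_j^T+\frac12\sum_{i}\sum_\pm(e_i\pm\alpha e_{i^*})(e_i\pm\alpha e_{i^*})^T=\mathbf 1\mathbf 1^T+I,$$
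because $k\alpha^2=1$. After multiplying all vectors by $\sqrt{\bar\lambda}$, Lemma 2 gives a tight rank-1 frame.

*Part 2: the hard states* — Let $\mathcal O$ be diagonal, equal to $+1$ on the leaves of the first group, $-1$ on those of the second, and $0$ elsewhere. Then $\mathcal O\in\mathrm{Obs}(B)$. Let $X=\operatorname{diag}(x)$ agree with $\mathcal O$ except on the two hubs, where it equals $+\sqrt k$ and $-\sqrt k$ respectively.

The vector $x$ is orthogonal to the second and third families above, while $(e_i+\alpha e_{i^*})\cdot x=\pm2$.

Let $\sigma_0$ be diagonal, with weight $1/4$ on each hub and $1/(4k)$ on each leaf. For $\epsilon\le1/8$, the operators $\sigma_\pm=\sigma_0\pm\epsilon X/k$ are states with weight at least $1/8$ on each hub. They satisfy $\langle\mathcal O,\sigma_\pm\rangle=\pm2\epsilon$.

Omitting outcomes that are impossible under both states, Eq. (A1) bounds the $\chi^2$ divergence between their outcome distributions:
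$$\chi^2=\frac{4\epsilon^2}{k^2}\langle X,\mathcal F_{\sigma_-}X\rangle\le\frac{4\epsilon^2}{k^2}\cdot2k\cdot\frac{\bar\lambda}2\cdot\frac{1+\alpha}d\cdot\frac4{\alpha/8}\le\frac{256\,\epsilon^2}{(d+1)\sqrt k}.$$
A successful estimator distinguishes $\sigma_+$ from $\sigma_-$, so the two distributions of $N$ outcomes have total variation distance at least $1/3$. By Pinsker's inequality their relative entropy is at least $2/9$. It is also at most $N\chi^2$. Hence $N\ge(d+1)\sqrt k/(1152\,\epsilon^2)$, and $\sqrt k\ge\sqrt B/4$ completes the proof.

*Part 3* — Now put $\alpha=1/(\sqrt{d+1}-1)$. Then $\alpha\le1$, $d\alpha^2=2\alpha+1$, and $(1+\alpha)/\alpha=\sqrt{d+1}$. Consider the $d$ nonnegative vectors
$$\mathbf 1-\alpha e_1,\qquad e_j+\alpha e_1\quad(j=2,\dots,d).$$
Their outer products sum to $I+\mathbf 1\mathbf 1^T$. Indeed, the $(1,1)$ entry is $(1-\alpha)^2+(d-1)\alpha^2=2$, and the other entries are immediate. After scaling by $\sqrt{\bar\lambda}$ they define a tight frame.

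Obtain $X=\operatorname{diag}(x)$ from $\mathcal O$ by setting to zero its first entry and one entry of the opposite sign. Then $X$ is traceless, $\langle\mathcal O,X\rangle=\|x\|^2=d-2$, and $x$ is orthogonal to $\mathbf 1-\alpha e_1$. Equation (A1) gives
$$\langle X,\mathcal F_\sigma X\rangle\le\frac{1+\alpha}{d+1}\cdot\frac{d-2}{\alpha\,\sigma_{11}}=\frac{d-2}{\sigma_{11}\sqrt{d+1}}.$$
Optimizing Eq. (1) over multiples of $X$ yields $v(\mathcal O|\sigma)\ge\langle\mathcal O,X\rangle^2/\langle X,\mathcal F_\sigma X\rangle$, which is the claim. ∎

## Appendix E: Optimal frames for a prior

*Dual form of the guarantees* — Define $\mathcal J(X)_{ij}=2X_{ij}/(p_i+p_j)$. Replacing $\mathcal F_\rho$ by $\mathcal J$ in the supremum (1) gives $V_\rho(\mathcal O)$. Replacing it by the identity gives $\|\mathcal O_0\|_2^2$.

Inversion reverses the order of positive definite forms. Thus overhead at most $t$ is equivalent to $\mathcal F_\rho\ge\mathcal J/t$, as quadratic forms on traceless operators. Likewise, $v(\mathcal O|\rho)\le t\|\mathcal O_0\|_2^2$ for all $\mathcal O$ is equivalent to $\mathcal F_\rho\ge\mathrm{Id}/t$ on that space.

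The traceless diagonal operators are $X_g=\rho\operatorname{diag}(g)$ with $(g,\mathbf 1)_p=0$. They satisfy $\langle X_g,\mathcal JX_g\rangle=(g,g)_p$ and $\langle H,X_g\rangle=(h,g)_p$.

*Lower bounds in Theorem 5* — Overhead at most $t$ implies $G_{ij}\ge2/[t(p_i+p_j)]$. Since
$$(g,Lg)_p=\sum_{i<j}\frac{2p_ip_j}{p_i+p_j}(g_i-g_j)^2,$$
Lemma 1 gives, whenever $(g,\mathbf 1)_p=0$,
$$\tfrac1t(g,g)_p\le\langle X_g,\mathcal F_\rho X_g\rangle\le\big(g,(1-L/t)g\big)_p.\tag{E1}$$
Taking $g$ to be a top eigenvector of $L$ shows that $t\ge\kappa(\rho)$. Restricting the supremum (1) to the operators $X_g$ and using the upper bound in Eq. (E1) proves Eq. (12).

*The optimal measurement* — Order the eigenvalues as $p_1\ge\dots\ge p_d$. For $k=1,\dots,d$, define
$$u^{(k)}_i=\frac{2\sqrt{p_k}}{p_k+p_i}\prod_{l<k}\frac{p_l-p_i}{p_l+p_i}.$$
These entries are nonnegative for $i\ge k$ and vanish for $i<k$. Apply the identity
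$$\frac2{x+y}=\frac{4z}{(z+x)(z+y)}+\frac{z-x}{z+x}\cdot\frac{z-y}{z+y}\cdot\frac2{x+y}$$
with $x=p_i$, $y=p_j$, and successively $z=p_1,\dots,p_d$. The final remainder vanishes, leaving the classical factorization of a Cauchy matrix,
$$\frac2{p_i+p_j}=\sum_ku_i^{(k)}u_j^{(k)}.\tag{E2}$$

Put $\ell_i=\sum_j2p_j/(p_i+p_j)=1+L_{ii}$. Since $L_{ii}$ is a Rayleigh quotient of $L$, we have $\ell_i\le\kappa(\rho)$. For $t\ge\kappa(\rho)$ we may therefore use the nonnegative vectors
$$\frac{u^{(k)}}{\sqrt t}\quad(k=1,\dots,d),\qquad\sqrt{\frac{1-\ell_i/t}{p_i}}\;e_i\quad(i=1,\dots,d),$$
discarding those that vanish. Their matrix $K$ satisfies $(Kp)_i=\ell_i/t+(1-\ell_i/t)=1$. Lemma 2 gives a rank-1 POVM with at most $2dq=O(d^3)$ outcomes.

By Eq. (4), $\mathcal F_\rho$ does not couple diagonal and off-diagonal operators, and it equals $\mathcal J/t$ on the latter. By the equality case of Lemma 1,
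$$\langle X_g,\mathcal F_\rho X_g\rangle=\big(g,(1-L/t)g\big)_p\ge\tfrac1t(g,g)_p .$$
Hence the overhead is at most $t$. For diagonal $H$ the supremum (1) is attained on diagonal operators, so Eq. (12) is an equality. This proves Theorem 5. ∎

*Evaluation of $\kappa$* — We have $\operatorname{tr}L=d(d-1)$ and $L\mathbf 1=0$, so $\lambda_{\max}(L)\ge d$. Equality holds exactly when $L=d(I-\mathbf 1p^T)$. This means $p_i+p_j=2/d$ for all $i\ne j$, that is, $d=2$ or $\rho=I/d$.

Next, $L=\operatorname{diag}(\ell_i)-A$ with $A_{ij}=2p_j/(p_i+p_j)$. By Eq. (E2), $A$ is positive semidefinite for $(\cdot,\cdot)_p$, so $\lambda_{\max}(L)\le\max_i\ell_i=\ell$. Together with $\ell_i\le\kappa(\rho)$, this proves Eq. (13). If $p_{d-1}=p_d$, then $e_{d-1}-e_d$ is an eigenvector of $L$ with eigenvalue $\ell$.

*Proof of Theorem 6* — Let $\gamma=\lambda_{\max}(\operatorname{diag}(p)-pp^T)$. It is the maximum of $V_\rho(H)$ over diagonal $H$ with $\|H_0\|_2=1$.

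Suppose that $\mathcal F_\rho\ge\mathrm{Id}/t$ on traceless operators. Then $G_{ij}\ge1/t$. For nonzero $g$ with $(g,\mathbf 1)_p=0$, Lemma 1 gives
$$0<\langle X_g,\mathcal F_\rho X_g\rangle\le(1-1/t)(g,g)_p .$$
Thus $t>1$, and Eq. (1) yields $v(H|\rho)\ge\frac t{t-1}V_\rho(H)$ for diagonal $H$. Hence $\frac t{t-1}\gamma\le t$, that is, $t\ge1+\gamma$.

Conversely, put $t=1+\gamma$ and apply Lemma 2 to $K=\mathbf 1\mathbf 1^T/t+(1-1/t)\operatorname{diag}(1/p_i)$. Splitting $\mathcal O$ into its diagonal part $H$ and its off-diagonal part $W$, we get
$$v(\mathcal O|\rho)=\frac t{t-1}V_\rho(H)+t\|W\|_2^2\le t\|\mathcal O_0\|_2^2.\qquad∎$$

*Separable measurements* — We follow the argument of Gill and Massar [9]. Refine the measurement so that each element is a nonzero product $E_z=\bigotimes_{n=1}^NE_z^{(n)}$ of positive operators. Put $\pi_z=\langle E_z,\rho^{\otimes N}\rangle$. For each $n$, the operators $\pi_zE_z^{(n)}/\langle E_z^{(n)},\rho\rangle$ form a single-copy POVM. Let $\bar{\mathcal F}_\rho$ and $\bar v$ refer to the uniform mixture of these $N$ POVMs.

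For traceless $X$, the score in the direction $X$ is $s=\sum_ns_n$, where $s_n(z)=\langle E_z^{(n)},X\rangle/\langle E_z^{(n)},\rho\rangle$. Under $\pi$, each $s_n$ has mean zero, and distinct terms have covariance $(\operatorname{tr}X)^2=0$. Hence $\operatorname{Var}(s)=N\langle X,\bar{\mathcal F}_\rho X\rangle$.

Unbiasedness near $\rho$ gives $\operatorname{Cov}(\hat o,s)=\langle\mathcal O,X\rangle$. Since $\operatorname{Var}(\hat o-s)\ge0$,
$$\operatorname{Var}(\hat o)\ge\sup_{\operatorname{tr}X=0}\big[2\langle\mathcal O,X\rangle-N\langle X,\bar{\mathcal F}_\rho X\rangle\big]=\bar v(\mathcal O|\rho)/N .$$
The mixture does not depend on $\mathcal O$, so the single-copy lower bounds apply. ∎
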